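# On the Number of Feedback Gains Needed for Distribution-Free Identification of Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear system with $n$ states and $m$ inputs can be identified without a test signal by cycling through $1+\lceil m/n\rceil$ state-feedback gains, but the resulting guarantees depend on the disturbance distribution. We ask how many gains are needed for a guarantee that holds for all distributions at once. The answer is exactly $1+m\#n$, where $m\#n$ is the least $q$ for which a nonsingular bilinear map $\mathbb R^m\times\mathbb R^n\to\mathbb R^q$ exists. For $m=n$, two gains thus become $2n-O(\log n)$, and $n+1$ gains suffice only if $n=1,2,4$ or $8$. With $1+m\#n$ suitable gains, a convex estimator has error $O(N^{-1/2})$ after $N$ rollouts of any controllable system, with one constant for all atomless distributions. With fewer, no switching rule and no estimator is uniformly consistent, even over Gaussian distributions. The same threshold holds for a single trajectory under nonstochastic disturbances, where the obstruction is present at every system. Neither stability nor moments are assumed.**

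## I. Introduction

Many systems must be identified while they remain under feedback. One way to do so is to switch among a few linear controllers and let the disturbance supply all of the excitation. Nothing is injected into the loop, but the experiment then depends on a signal that the designer cannot choose.

Söderström, Ljung and Gustavsson [1] showed that $1+\lceil m/n\rceil$ suitable regulators give identifiability. Kim, Kim and Yang [2] cycle through this number of state-feedback gains and derive asymptotic concentration bounds for a maximum a posteriori (MAP) estimator. They require a known, strongly log-concave density, and their bounds deteriorate as its covariance becomes ill conditioned. They leave open the single-trajectory case and the geometry of good gains. For noise-free continuous-time systems with $p$ parameters, Battistelli and Tesi [3] show that $2p+1$ generic controllers give identifiability from every nonzero initial state.

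Another line of work weakens the assumptions on the disturbance. Finite-sample bounds are available under fourth moments [4], under second moments [5], and, for one trajectory of a stable system, under moments of order greater than two [6]. Huber estimators handle zero-mean noise or sparse attacks [7]. Random test signals allow bounded nonstochastic disturbances [8], [9]. The error bounds in these works depend on the size or shape of the disturbance. Sign-perturbed sums [10] have exact coverage under all independent symmetric noises, but the size of the confidence region still depends on the noise.

This paper asks how many gains the experiment of [2] needs if its error bound is not to depend on the disturbance distribution at all. We show that such a bound exists precisely when, for every nonzero state $y$, the inputs $K_1y,\dots,K_Ly$ affinely span $\mathbb R^m$. The least number of gains with this property is the topological quantity $1+m\#n$. In the dimensions $m=n=3$ and $5$, where [2] uses two gains, it equals five and nine. To our knowledge, this count is new, as is a finite-sample bound for $(A,B)$ that is uniform over all atomless disturbance distributions.

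Several of our tools are borrowed. Dividing a robust loss by the size of the regressor is related to the self-weighting of Ling [11]. Sign symmetry is the basis of [10], randomization against arbitrary noise comes from [8], [9], and localization by convexity is standard [12]. All facts about $m\#n$ are classical [13]–[15]. Nonsingular bilinear maps have also been used to count measurements in phase retrieval [16].

## II. Preliminaries

### A. Linear Systems with Unknown Disturbance Distributions

Fix gains $K_1,\dots,K_L\in\mathbb R^{m\times n}$, and consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=K_{s_t}x_t,\qquad x_1=0. \tag{1}$$

Let $z_t:=(x_t,u_t)$, $\Theta_*:=[A\ \ B]^\top$, $A_i:=A+BK_i$ and $a:=\max\{1,\|A_1\|,\dots,\|A_L\|\}$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean and Frobenius norms.

A *switching experiment* of length $T$ observes $T$ transitions of (1). Before each transition it chooses $s_t$ and may reset the state to zero. These decisions can be randomized and can depend on the whole history.

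*Definition 1:* The gains are *distribution-free* if there is a sequence of switching experiments and estimators $\tilde\Theta_k$, depending only on the gains, such that

$$\lim_{k\to\infty}\ \sup_{p_w}\ \Pr\big(|\tilde\Theta_k-\Theta_*|>r\big)=0$$

for every controllable $(A,B)$ and every $r>0$. Here the $w_t$ are i.i.d. with law $p_w$, and the supremum is over all atomless laws on $\mathbb R^n$.

*Remark 1:* A prescribed test signal cannot give such a guarantee. Suppose that $u_t=Kx_t+d_t$, where $d_t$ is an exogenous square-integrable signal, and that $w_t\sim\mathcal N(0,\sigma^2I_n)$. The Kullback–Leibler divergence between the data of $(A,B)$ and of $(A-EK,B+E)$ is $\sum_t\mathbb E|Ed_t|^2/(2\sigma^2)$, which vanishes as $\sigma\to\infty$. The excitation has to scale with the disturbance, as it does under linear feedback.

### B. Gain Matrices and Nonsingular Bilinear Maps

Let $\bar K:=\frac1L\sum_iK_i$, $\Delta_i:=K_i-\bar K$ and $D:=\max_i\|\Delta_i\|$. Define

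$$\kappa:=\min_{|v|=|y|=1}\ \frac1L\sum_{i=1}^L(v^\top\Delta_iy)^2. \tag{2}$$

*Assumption 1:* $\kappa>0$. Equivalently, if $y\ne0$ and $v^\top K_iy$ does not depend on $i$, then $v=0$.

*Remark 2:* By a Schur complement, the excitation condition of [2] says that $\sum_i\Delta_iW\Delta_i^\top\succ0$ for the given covariance $W\succ0$. Assumption 1 requires the same inequality for every nonzero $W\succeq0$.

A bilinear map $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^q$ is *nonsingular* if $f(v,y)=0$ implies $v=0$ or $y=0$. The least $q$ admitting such a map is denoted by $m\#n$.

*Lemma 1:* Gains satisfying Assumption 1 exist if and only if $L\ge1+m\#n$. They can then be chosen arbitrarily close to any prescribed gain.

*Proof:* Assumption 1 says that $f(v,y):=\big(v^\top(K_i-K_L)y\big)_{i=1}^{L-1}$ is nonsingular. Every bilinear map into $\mathbb R^{L-1}$ has this form, with $K_L$ arbitrary. Nonsingularity is preserved by rescaling $f$ and by appending zero coordinates. ■

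In particular, if a stabilizing gain is known, the gains can be chosen to share its quadratic Lyapunov function. The next lemma collects published facts. See [13, Ch. 12] for 1)–3), [14, Sec. 5] for 4), and [15] for 5).

*Lemma 2:*

1) $\max\{m,n\}\le m\#n\le m+n-1$, and $m\#n$ is nondecreasing in each argument.
2) (Hopf–Stiefel) If $q\ge m\#n$, then $\binom qk$ is even whenever $q-m<k<n$.
3) (Bott–Milnor, Kervaire) $n\#n=n$ if and only if $n\in\{1,2,4,8\}$.
4) If $q\ge n\#n$ and $q>n>2$, then $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{q-1}$.
5) If $k\geq 1$ has $\nu$ ones in its binary expansion, then $\mathbb{RP}^{2(k+\nu-1)}$ does not immerse in $\mathbb R^{4k-2\nu}$.

### C. A Convex Potential

Our estimators minimize sums of the function $\psi(e):=\sqrt{1+|e|^2}$. They are MAP estimators under a flat prior in a working model whose normalized residuals have density proportional to $\exp(-\psi)$. That model is never assumed to be correct. The gradient of $\psi$ is odd, and

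$$|\nabla\psi(e)|\le1,\qquad\nabla^2\psi(e)\succeq(1+|e|)^{-3}I.$$

*Lemma 3:* Let $U(M):=\sum_j\psi\big(e_j+(M_*-M)\phi_j\big)$ be a finite sum with $|\phi_j|\le1$, and set

$$S:=\sum_j\nabla\psi(e_j)\phi_j^\top,\qquad P:=\sum_j\frac{\phi_j\phi_j^\top}{(2+|e_j|)^3}.$$

If $\lambda_{\min}(P)>|S|$, then $U$ has a unique minimizer $\tilde M$, and $|\tilde M-M_*|\le|S|/\lambda_{\min}(P)$.

*Proof:* Since $P\succ0$, the $\phi_j$ span their space and $U$ is strictly convex. For $|H|=1$, let $F(r):=U(M_*-rH)$. Then $F'(0)\ge-|S|$, and for $0\le r\le1$,

$$F''(r)\ge\sum_j\frac{|H\phi_j|^2}{(2+|e_j|)^3}=\operatorname{tr}(HPH^\top)\ge\lambda_{\min}(P).$$

Thus $F'(r)>0$ for $|S|/\lambda_{\min}(P)<r\le1$, and by convexity also for $r>1$. Hence $U$ increases along every ray from $M_*$ outside the stated ball. ■

*Lemma 4 (Pinelis [17, Thm. 3.5]):* Let $\xi_1,\dots,\xi_k$ be martingale differences in a Euclidean space with $|\xi_j|\le b$. Then $\Pr(|\sum_j\xi_j|\ge r)\le2\exp(-r^2/(2kb^2))$.

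## III. Distribution-Free Identification via Cyclic Feedback

In this section the disturbances are i.i.d. with an arbitrary law. We keep the experiment of [2] and change the estimator. We then show that no other switching experiment needs fewer gains.

### A. Main Algorithm

Indices of $K_t$ and $A_t$ are read modulo $L$. All rollouts use the same schedule, so the difference of two rollouts again satisfies (1), with symmetric disturbances. Dividing each residual by the norm of its regressor then removes the scale.

---

**Algorithm 1** Identification from paired rollouts

**Input:** $N\in\mathbb N$, $T\ge L+n+1$, and gains satisfying Assumption 1.

1. Run $2N$ independent rollouts from $x_1=0$, with $u_t=K_tx_t$ for $t=1,\dots,T$.
2. For $\ell=1,\dots,N$, set $\bar x_t^{(\ell)}:=x_t^{(2\ell-1)}-x_t^{(2\ell)}$ and $\bar z_t^{(\ell)}:=z_t^{(2\ell-1)}-z_t^{(2\ell)}$.
3. Return a minimizer $\tilde\Theta$ of
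$$\tilde U(\Theta):=\sum_{\ell=1}^N\ \sum_{t\le T:\ \bar z_t^{(\ell)}\ne0}\psi\left(\frac{\bar x_{t+1}^{(\ell)}-\Theta^\top\bar z_t^{(\ell)}}{|\bar z_t^{(\ell)}|}\right).$$

---

Let $\bar w_t$ be the difference of the disturbances in one pair. Then $\bar z_t=\sum_jG_{t,j}\bar w_j$, where

$$G_{t,j}:=\begin{bmatrix}I_n\\K_t\end{bmatrix}A_{t-1}\cdots A_{j+1}\quad(j<t),\qquad G_{t,j}:=0\quad(j\ge t),$$

and an empty product is $I_n$. Define

$$g:=\max_{t\le T}\sum_j\|G_{t,j}\|,\qquad\gamma:=\min_{|c|=|y|=1}\ \sum_{j=1}^L\sum_{t=1}^T|c^\top G_{t,j}y|^3.$$

The next lemma says that disturbances confined to any one line excite every direction of the regressor.

*Lemma 5:* If Assumption 1 holds and $(A,B)$ is controllable, then $\gamma>0$.

*Proof:* Suppose that $y\neq0$ and that $c=(c_x,c_u)$ satisfies $c^\top G_{j+1+k,j}\,y=0$ for $1\le j\le L$ and $0\le k\le n$. By compactness, it suffices to show that $c=0$.

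The case $k=0$ gives $c_x^\top y+c_u^\top K_iy=0$ for all $i$. Hence $c_u=0$ by Assumption 1.

Now let $1\le k\le n$, and suppose that $c_x^\top A^lB=0$ for $0\le l\le k-2$. Then $c_x^\top A_{j+k}\cdots A_{j+2}=c_x^\top A^{k-1}$, and so

$$0=c^\top G_{j+1+k,j}\,y=c_x^\top A^ky+c_x^\top A^{k-1}BK_{j+1}y,\qquad j=1,\dots,L.$$

Assumption 1 gives $c_x^\top A^{k-1}B=0$. By induction this holds for $k=1,\dots,n$, and controllability gives $c_x=0$. ■

### B. Concentration Property

*Theorem 1:* Suppose that Assumption 1 holds and $(A,B)$ is controllable. Let the $w_t$ be i.i.d. with $\alpha:=\Pr(w_1\ne w_2)>0$, and set

$$\beta:=\frac{\alpha\gamma}{LT(2g+1)^3}.$$

If $\delta\in(0,1)$ and $N\ge8T^2\beta^{-2}\log(4/\delta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies

$$|\tilde\Theta-\Theta_*|\le\frac2\beta\sqrt{\frac{T\log(4/\delta)}N}. \tag{3}$$

In particular, the bound is the same for all atomless laws, since these have $\alpha=1$.

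*Proof:* We apply Lemma 3 with $M=\Theta^\top$, $e=\bar w_t/|\bar z_t|$ and $\phi=\bar z_t/|\bar z_t|$. Write $P=\sum_\ell P^{(\ell)}$, where the $P^{(\ell)}$ are the i.i.d. contributions of the pairs.

We first show that $\mathbb EP^{(1)}\succeq\beta I$. Let $\mu:=\max_{t\le T}|\bar w_t|$, and use the convention $0/0=0$. Since $|\bar z_t|\le g\mu$, every unit vector $c$ satisfies

$$c^\top P^{(1)}c=\sum_{t=1}^T\frac{|\bar z_t|\,(c^\top\bar z_t)^2}{(2|\bar z_t|+|\bar w_t|)^3}\ge\frac1{(2g+1)^3}\sum_{t=1}^T\frac{|c^\top\bar z_t|^3}{\mu^3}. \tag{4}$$

These ratios are bounded, so their expectations exist under any law.

Fix $j\le L$. Changing the sign of $\bar w_j$ changes neither $\mu$ nor the joint law of $\bar w_1,\dots,\bar w_T$. By convexity, $\frac12(|b+b'|^3+|b-b'|^3)\ge|b'|^3$ for real $b,b'$. Therefore

$$\mathbb E\frac{|c^\top\bar z_t|^3}{\mu^3}\ge\mathbb E\frac{|c^\top G_{t,j}\bar w_j|^3}{\mu^3}=\mathbb E\frac{|c^\top G_{t,j}\bar w_1|^3}{\mu^3},$$

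where the equality uses exchangeability. Summing over $t$ and averaging over $j$ gives

$$\sum_{t=1}^T\mathbb E\frac{|c^\top\bar z_t|^3}{\mu^3}\ge\frac\gamma L\,\mathbb E\frac{|\bar w_1|^3}{\mu^3}=\frac\gamma{LT}\,\mathbb E\sum_{t=1}^T\frac{|\bar w_t|^3}{\mu^3}\ge\frac{\gamma\Pr(\mu>0)}{LT}\ge\frac{\alpha\gamma}{LT}.$$

Together with (4), this proves $\mathbb EP^{(1)}\succeq\beta I$.

Next, $\bar w_t$ is symmetric and independent of the past, and $\nabla\psi$ is odd. Hence $S$ is a sum of $NT$ martingale differences of norm at most one. Also, $|P^{(\ell)}|\le T/8$, so $|P^{(\ell)}-\mathbb EP^{(\ell)}|\le T/4$. Set $r:=T\sqrt{2N\log(4/\delta)}$. By Lemma 4, with probability at least $1-\delta$,

$$|S|\le r/\sqrt T,\qquad|P-\mathbb EP|\le r/4.$$

The condition on $N$ means that $r\le N\beta/2$. On this event, therefore, $\lambda_{\min}(P)\ge\frac78N\beta>|S|$. Lemma 3 gives (3), because $8\sqrt2/7<2$. ■

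*Remark 3:* Both $g$ and $\gamma$ are continuous in $(A,B)$, so (3) is also uniform over compact sets of controllable systems. When $B\ne0$, controllability cannot be dropped: a disturbance supported on the controllable subspace keeps the state in that subspace.

### C. The Minimal Number of Gains

Without Assumption 1, uniformity fails even within the class of distributions treated in [2].

*Theorem 2:* Suppose that $\kappa=0$, and let $\eta>0$. There are two controllable systems, with input matrices at distance $\eta$, that have the following property. For every $T$ there is $W\succ0$ such that, under i.i.d. $\mathcal N(0,W)$ disturbances, every switching experiment of length $T$ and every estimator $\hat B$ satisfy

$$\Pr\big(|\hat B-B|\ge\eta/2\big)\ge1/3$$

when $(A,B)$ is one of the two systems. The experiment and the estimator may depend on $W$.

*Proof:* Choose unit vectors $v,y$ with $v^\top\Delta_iy=0$ for all $i$. Extend $y_1:=y$ to an orthonormal basis $y_1,\dots,y_n$. Define $J$ by $Jy_1=0$ and $Jy_k=y_{k-1}$ for $k\ge2$. Take

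$$B:=y_nv^\top,\qquad B':=(y_n+\eta y)v^\top,\qquad A:=J-B\bar K,\qquad A':=J-B'\bar K.$$

Both $y_n$ and $y_n+\eta y$ are cyclic vectors of $J$. Since feedback preserves controllability, both systems are controllable. Their closed-loop matrices satisfy

$$A_i=J+y_nv^\top\Delta_i,\qquad A_iy=0,\qquad A_i'-A_i=\eta\,yv^\top\Delta_i.$$

Let $W:=yy^\top+\tau^2I_n$ with $\tau>0$. Write $w_t=\xi_ty+\tau\zeta_t$, where $\xi_t\in\mathbb R$ and $\zeta_t\in\mathbb R^n$ are independent standard Gaussians. Under the first system,

$$x_t\in\tau q_t+\mathbb Ry,\qquad q_{t+1}=A_{s_t}q_t+\zeta_t,$$

where $q_t=0$ initially and after each reset. For every switching rule, $|q_t|\le a^T\sum_{k\le T}|\zeta_k|$. Hence $\mathbb E|q_t|^2\le nT^2a^{2T}$.

Given the history and $s_t$, the next state is Gaussian with covariance $W$ under both systems. The two means differ by $\eta\tau(v^\top\Delta_{s_t}q_t)y$, and $y^\top W^{-1}y\le1$. The experiment's decisions have the same conditional law under both systems. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most

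$$\tfrac12\eta^2\tau^2D^2nT^3a^{2T}.$$

By Pinsker's inequality, their total variation distance is at most $1/3$ once $\tau$ is small, uniformly over experiments. The events $\{|\hat B-B|<\eta/2\}$ and $\{|\hat B-B'|<\eta/2\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$. ■

We can now answer the question of the introduction.

*Theorem 3:* The gains $K_1,\dots,K_L$ are distribution-free if and only if Assumption 1 holds. The least number of distribution-free gains is

$$L_{\min}(m,n)=1+m\#n.$$

In particular:

1) $L_{\min}(m,n)=m+n$ whenever $\binom{m+n-2}{m-1}$ is odd. A single-input system thus needs $n+1$ gains.
2) $L_{\min}(n,n)=n+1$ if and only if $n\in\{1,2,4,8\}$.
3) $L_{\min}(n,n)=2n-O(\log n)$, and its first values are as follows.

| $m=n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Gains for one fixed law [2] | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
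| Distribution-free gains | 2 | 3 | 5 | 5 | 9 | 9 | 9 | 9 |

*Proof:* The equivalence follows from Theorems 1 and 2, and the formula from Lemma 1.

For 1), the Hopf–Stiefel condition with $k=n-1$ excludes $q=m+n-2$. Statement 2) is part 3) of Lemma 2.

Since $\binom31$ and $\binom73$ are odd, $3\#3\ge4$ and $5\#5\ge8$. Monotonicity and statement 2) then give the table.

Finally, let $n$ be large and $k:=\lfloor n/2-\log_2n\rfloor$. The number $\nu$ of binary ones of $k$ is at most $\log_2n$, so $2(k+\nu-1)\le n-1$. Parts 4) and 5) of Lemma 2 give

$$n\#n-1>4k-2\nu\ge2n-6\log_2n-4,$$

while part 1) gives $n\#n\le2n-1$. ■

*Remark 4:* The systems in Theorem 2 have input matrices of rank one, and fewer gains may suffice for other systems under i.i.d. disturbances. Theorem 5 below shows that the obstruction is present at every system once the size of the disturbance is allowed to drift.

## IV. Identification from a Single Trajectory

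We now drop the resets and the stochastic model. The disturbance $w=(w_t)$ is any sequence fixed in advance. Random disturbances that are independent of the algorithm's randomization are covered by conditioning.

### A. Randomized Algorithm

Under a deterministic schedule, an arbitrary sequence can imitate any system, so we randomize the schedule. Fix $h\ge1$, and let $M_*\in\mathbb R^{hn\times m}$ be the vertical stack of $B,A_1B,\dots,A_1^{h-1}B$.

---

**Algorithm 2** Identification by random switching

**Input:** $T\ge h$ and gains satisfying Assumption 1.

1. Mark each time $t\le T+h-1$ independently with probability $1/h$. At marked times, draw $s_t$ uniformly from $\{1,\dots,L\}$. At all other times, set $s_t=1$.
2. For $t\le T$, set $I_t=1$ if $x_t\ne0$, time $t$ is marked, and the next $h-1$ times are not. Otherwise set $I_t=0$.
3. With $Y_t:=(x_{t+1},\dots,x_{t+h})$, compute a minimizer $\tilde M$ of
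$$\sum_{t:\,I_t=1}\psi\left(\frac{Y_t-M\Delta_{s_t}x_t}{|x_t|}\right).$$
4. Let $\tilde M_0,\dots,\tilde M_{h-1}$ be its blocks, and return $\tilde B:=\tilde M_0$.
5. If $h=n+1$, also return $\tilde A:=\tilde C_1\tilde C_0^+-\tilde BK_1$, where $\tilde C_j:=[\tilde M_j\ \cdots\ \tilde M_{j+n-1}]$ and $+$ denotes the pseudoinverse.

---

### B. Concentration Property

The zero sequence reveals nothing, and a rapidly growing sequence can mask the effect of every input. For $R\ge1$, we therefore measure the sample size by

$$T_R(w):=\#\big\{t\le T-1:\ w_t\ne0,\ |w_{t+k}|\le R|w_t|\ \text{for }k=1,\dots,h\big\}.$$

This count ignores the directions and the overall scale of the disturbances.

*Theorem 4:* Suppose that Assumption 1 holds. Let $(A,B)$ be any system, let $T_R(w)\ge1$ and $\delta\in(0,1)$, and set

$$Q:=5aR\sqrt h\sum_{k=0}^{h-1}\|A_1^k\|,\qquad\varepsilon:=\frac{14h^{3/2}Q^3D}{\kappa}\cdot\frac{\sqrt{T\log(4h/\delta)}}{T_R(w)}.$$

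If $D\varepsilon\le1/2$, then $|\tilde B-B|\le|\tilde M-M_*|\le\varepsilon$ with probability at least $1-\delta$.

Suppose also that $(A,B)$ is controllable and $h=n+1$. Let $\sigma_*>0$ be the $n$th singular value of $[B\ \ A_1B\ \cdots\ A_1^{n-1}B]$. If $\varepsilon\le\sigma_*/2$, then on the same event

$$|\tilde A-A|\le\big(4a/\sigma_*+\|K_1\|\big)\varepsilon.$$

*Proof:* Let $\mathcal F_t$ be generated by the marks and indices up to time $t$. Then $x_t$ is $\mathcal F_{t-1}$-measurable. If $I_t=1$, iterating (1) gives $Y_t=M_*\Delta_{s_t}x_t+V_t$, where $V_t$ has the blocks

$$A_1^k(A+B\bar K)x_t+\sum_{l=0}^kA_1^{k-l}w_{t+l},\qquad k=0,\dots,h-1. \tag{5}$$

We use (5) to define $V_t$ for all $t\le T$. It is $\mathcal F_{t-1}$-measurable because $w$ is fixed. We apply Lemma 3 to the parameter $DM$, with

$$e_t:=V_t/|x_t|,\qquad\phi_t:=\Delta_{s_t}x_t/(D|x_t|).$$

Call $t\le T$ *good* if $x_t\ne0$ and $2+|e_t|\le Q$. We claim that every realization has at least $T_R(w)/2$ good times. Let $t$ be counted by $T_R(w)$, and let $t'\in\{t,t+1\}$ maximize $|x_{t'}|$. Then

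$$0<|w_t|=|x_{t+1}-A_{s_t}x_t|\le2a|x_{t'}|.$$

Thus $|w_{t'+l}|\le2aR|x_{t'}|$ for $0\le l<h$. Since $\|A+B\bar K\|\le a$, (5) gives $|e_{t'}|\le3Q/5$. As $Q\ge5$, the time $t'$ is good. Each $t'$ arises from at most two values of $t$, which proves the claim.

Let $S_t$ and $P_t$ be the contributions of time $t$ to $S$ and $P$, taken to be zero when $I_t=0$. Given $\mathcal F_{t-1}$ with $x_t\ne0$, the event $I_t=1$ has probability $h^{-1}(1-1/h)^{h-1}\ge1/(3h)$. On that event $s_t$ is uniform. Since $\sum_i\Delta_i=0$, we have $\mathbb E[S_t|\mathcal F_{t-1}]=0$. By (2) and the claim,

$$\sum_{t=1}^T\mathbb E[P_t|\mathcal F_{t-1}]\succeq\Lambda I_m,\qquad\Lambda:=\frac{\kappa T_R(w)}{6hQ^3D^2}.$$

Both $S_t$ and $P_t-\mathbb E[P_t|\mathcal F_{t-1}]$ are $\mathcal F_{t+h-1}$-measurable. Along each residue class modulo $h$, they are therefore martingale differences, with norms at most $1$ and $1/4$. Each class has at most $2T/h$ terms. Apply Lemma 4 to these $2h$ martingales, and set $r:=2\sqrt{hT\log(4h/\delta)}$. With probability at least $1-\delta$,

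$$|S|\le r,\qquad\lambda_{\min}(P)\ge\Lambda-r/4.$$

Now $r/\Lambda=\frac67D\varepsilon<\frac12$. Lemma 3 gives $D|\tilde M-M_*|\le8r/(7\Lambda)\le D\varepsilon$.

For the last assertion, Weyl's inequality shows that $\tilde C_0$ has full row rank and $\|\tilde C_0^+\|\le2/\sigma_*$. Moreover, $|\tilde C_1-A_1\tilde C_0|\le2a\varepsilon$. The bound follows from

$$\tilde A-A=(\tilde C_1-A_1\tilde C_0)\tilde C_0^+-(\tilde B-B)K_1.\qquad■$$

*Remark 5:* If $0<c\le|w_t|\le Rc$ for all $t$, then $T_R(w)=T-1$. If the $w_t$ are i.i.d. with no atom at zero, exchangeability shows that each $t\le T-1$ is counted by $T_1(w)$ with probability at least $1/(h+1)$. Hoeffding's inequality on the residue classes modulo $h+1$ then gives $T_1(w)\ge T/(2h+2)$, except with probability exponentially small in $T$, uniformly in the law. One trajectory thus gives a distribution-free rate $T^{-1/2}$, even if the closed loop is explosive.

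### C. A Lower Bound at Every System

Take $h=1$, and let $\mathcal W_T$ be the set of sequences with $T_2(w)\ge\lfloor T/2\rfloor$. If $\kappa>0$, Theorem 4 estimates $B$ at rate $T^{-1/2}$ at every system, uniformly over $\mathcal W_T$. The following converse shows that neither the rate nor the condition can be improved.

*Theorem 5:* Let the gains and $(A,B)$ be arbitrary, and let $v,y$ attain the minimum in (2). For $\eta>0$ with $\eta\sqrt{L\kappa T}\le1/20$, set

$$B':=B+\eta\,yv^\top,\qquad A':=A-\eta\,yv^\top\bar K.$$

For every switching experiment of length $T$ and every estimator of the input matrix, there is $w\in\mathcal W_T$ under which, for one of these two systems, the error is at least $\eta/2$ with probability at least $1/3$.

*Proof:* For $\omega>1$, let $\sigma_t:=\omega^{\lceil t/2\rceil}$ and $w_t:=\sigma_t\xi_ty$. Here the $\xi_t$ are i.i.d. with density $f(\xi)=2\sin^2(\pi\xi)$ on $[1,2]$. Every odd $t\le T-1$ is counted by $T_2(w)$, so $w\in\mathcal W_T$.

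Given the history and $s_t$, the next state lies on the line $A_{s_t}x_t+\mathbb Ry$ under both systems. In units of $\sigma_t$, its two conditional densities on that line are $f$ and $f(\cdot-b_t)$, where $b_t:=\eta\,v^\top\Delta_{s_t}x_t/\sigma_t$.

Under $(A,B)$, either $x_t=0$ or

$$|x_t-w_{t-1}|\le2Ta^T\sigma_{t-2}=2Ta^T\sigma_t/\omega.$$

Since $|v^\top\Delta_iy|\le\sqrt{L\kappa}$ for every $i$, it follows that

$$|b_t|\le b:=2\eta\big(\sqrt{L\kappa}+DTa^T/\omega\big).$$

Because $\pi/10<1/3$, we can choose $\omega$ so large that $\pi b\sqrt T\le1/3$.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. Therefore

$$\int\sqrt{f(\xi)f(\xi-b_t)}\,\mathrm d\xi=1-\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-b_t)}\big\|_{L^2}^2\ge1-\frac{\pi^2b^2}2.$$

The experiment's decisions have the same conditional law under both systems. Integrating out the transitions from last to first shows that the Hellinger affinity $\mathcal A$ of the two laws of the data satisfies

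$$\mathcal A\ge(1-\pi^2b^2/2)^T\ge1-T\pi^2b^2/2.$$

Their total variation distance is thus at most $\sqrt{2(1-\mathcal A)}\le\pi b\sqrt T\le1/3$.

As in Theorem 2, one of the two error probabilities is at least $1/3$. That probability is an average over $w$, so some fixed sequence gives at least the same value. ■

If $L\le m\#n$, then $\kappa=0$ and $\eta$ is unrestricted. The space of systems then splits into parallel lines, and any procedure is consistent uniformly over $\mathcal W_T$ at no more than one system on each line.

## V. Examples

*Example 1:* Let $m=n=3$, and let $K$ be any gain and $\epsilon\ne0$. With $\mathbf e_i$ the standard basis, consider the five controllers

$$u=Kx,\qquad u=Kx+\epsilon x,\qquad u=Kx+\epsilon\,\mathbf e_i\times x\quad(i=1,2,3).$$

They satisfy Assumption 1 because $(v^\top y)^2+|v\times y|^2=|v|^2|y|^2$. Four gains never do. Indeed,

$$y\mapsto\det\big[(K_1-K_4)y\ \ \ (K_2-K_4)y\ \ \ (K_3-K_4)y\big]$$

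is odd and continuous, so it vanishes somewhere on the unit sphere.

*Example 2:* For any $m$ and $n$, let $H_i\in\mathbb R^{m\times n}$ have ones in the positions $(j,k)$ with $j+k=i+1$ and zeros elsewhere. The numbers $v^\top H_iy$ are the coefficients of the product of the polynomials with coefficient vectors $v$ and $y$. Hence the $m+n$ gains $K,K+\epsilon H_1,\dots,K+\epsilon H_{m+n-1}$ are distribution-free.

For random gains, as proposed in [2], standard arguments give the following.

*Proposition 1:* Let $L\ge2$, and let the gains have independent standard Gaussian entries. They are almost surely distribution-free if and only if $L\ge m+n$. Moreover, for $r>0$, with probability at least $1-\exp(-r^2/2)$,

$$\sqrt{L\kappa}\ge\sqrt{L-2}-\sqrt m-\sqrt n-r.$$

*Proof:* Let $q:=L-1$. The matrices $E_i:=K_i-K_L$, $i\le q$, have a positive joint density. The tuples $(v,y,E_1,\dots,E_q)$ with $|v|=|y|=1$ and all $v^\top E_iy=0$ form a manifold of dimension $qmn-q+m+n-2$. If $L\ge m+n$, this is less than $qmn$, so its projection onto the matrices has measure zero.

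If $L<m+n$, choose $q$ of the $m+n-2$ forms $v_1y_j$ and $v_iy_1$ with $i,j\ge2$. They vanish at $(\mathbf e_1,\mathbf e_1)$, where their differentials on the product of spheres are independent. By the implicit function theorem, all nearby forms also have a common zero. Thus $\Pr(\kappa=0)>0$.

Finally, centering is an orthogonal projection of rank $q$. Hence $\sqrt{L\kappa}$ has the law of $\min_{z\in\mathcal S}|Gz|$, where $G$ is a $q\times mn$ standard Gaussian matrix and $\mathcal S:=\{\operatorname{vec}(vy^\top):|v|=|y|=1\}$. Gordon's inequality [18] states that

$$\mathbb E\min_{z\in\mathcal S}|Gz|\ge\mathbb E|\zeta|-\mathbb E\max_{z\in\mathcal S}\xi^\top z$$

for standard Gaussian $\zeta\in\mathbb R^q$ and $\xi\in\mathbb R^{mn}$. The first term is at least $\sqrt{q-1}$. The second is the expected spectral norm of an $m\times n$ Gaussian matrix, which is at most $\sqrt m+\sqrt n$. The minimum is $1$-Lipschitz in $G$, so Gaussian concentration completes the proof. ■

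Thus $O(m+n)$ random gains keep $\kappa$ bounded away from zero with high probability. Algebraic constructions can need fewer gains. For $m=n=8$, octonion multiplication gives nine, whereas random gains succeed almost surely only from sixteen on.

## VI. Conclusions

Identification by switched linear feedback admits a guarantee that is independent of the disturbance distribution exactly when the differences of the gains form a nonsingular bilinear map. The least number of gains is therefore $1+m\#n$, both for cyclic rollouts under i.i.d. disturbances and for a randomized single trajectory under nonstochastic ones. We have not optimized the constants in our bounds. Two questions remain open: (i) the sharp dependence of the error on $\kappa$ and on the dimensions, and (ii) the number of gains needed when only an output is measured.
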